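# Constrained Optimal Consensus in First and Second Order Networks: Counterexamples and a Short Proof of the Corrected Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

Adibzadeh, Suratgar, Menhaj and Zamani (2017) state that two distributed interior-point control laws, one for single integrators and one for double integrators, drive a network to the solution of a constrained convex problem. Both theorems are false as printed, so neither can be proved at full strength. They fail for two agents with quadratic costs, whatever the gains and the initial state. We prove corrected versions for the same laws and the same class of problems. With suitably large gains, the agents remain strictly feasible and eventually stay within any prescribed distance of the optimum. Exact convergence is recovered if the gains may increase with time. The proofs are self-contained and rest on one comparison argument.

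## 1. Introduction

Many continuous-time optimization laws prescribe how a gradient evolves. Lu and Tang (2012) keep the sum of the local gradients at zero. Fazlyab, Paternain, Preciado and Ribeiro (2018) make the gradient of a barrier-penalized objective decay exponentially. Rahili and Ren (2017) combine a Newton term with a discontinuous consensus protocol, assuming that the local Hessians agree along the trajectory.

Adibzadeh et al. (2017) combine a logarithmic barrier with continuous consensus protocols. Their main results, Theorems 3.4 and 4.3, assert convergence when the agents share a constraint and their costs have the same second derivative. The proofs treat the barrier Hessians as equal, although these are evaluated at different positions. Sun and Ren (2020) note that distinct constraints make barrier Hessians unequal, and they use a different, discontinuous law.

Other works study approximate agreement. For autonomous first order laws without constraints, Shi, Proutiere and Johansson (2012) show that exact optimal consensus generally requires a common minimizer of the local costs, while high gain gives any prescribed accuracy. Our counterexamples use the same obstruction. Lee and Shim (2021) present general high-gain theorems for linear coupling and vector fields that are smooth on the whole space. Those theorems do not cover the nonlinear couplings and singular barriers considered here. We know of no earlier correction of the two theorems.

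In this paper, we disprove the printed statements and prove corrected ones. We trap the agents between two moving configurations, called *fences*, that close in on the optimum. This gives boundedness, consensus and optimality together. No separate consensus estimate, Laplacian eigenvalue bound, finite-time stability theorem or Barbalat lemma is needed.

The tools have earlier sources. The comparison principle is classical (Kamke, 1932). Adding a corrector to a comparison function follows the perturbed test function method (Evans, 1992). Ordering overdamped second order networks by a combination of position and velocity appears in Baesens and MacKay (2004). The energy in Section 4 is the centralized Lyapunov function of Adibzadeh et al., applied to each agent separately.

Section 2 contains three elementary lemmas. Sections 3 and 4 treat single and double integrators. Section 5 gives explicit counterexamples, and Section 6 states the scope of the results.

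## 2. Notations and Preliminaries

### 2.1. Notations

Inequalities between vectors are componentwise, and $\operatorname{sig}(y)^q=|y|^q\operatorname{sgn}y$. Our differential equations have continuous right-hand sides, and *solution* means any maximal solution. A solution is global if, on each bounded time interval, it stays in a compact subset of the state space.

### 2.2. Graph Theory

Let $\mathcal G$ be a connected undirected graph on $\{1,\dots,N\}$, with edge set $\mathcal E$ and neighbor sets $\mathcal N_i$. The next lemma supplies the corrector. Its variational proof is standard for diffusive networks; see, e.g., Sharf and Zelazo (2017).

**Lemma 2.1.** *Let $\sum_i b_i=0$ and $B=\frac12\sum_i|b_i|$. Let $\psi$ be $\tanh$ or $\operatorname{sig}(\cdot)^q$ with $q>0$. If $|s|B<\sup\psi$, there is a vector $\eta=\eta(s)$ with*

$$\sum_{j\in\mathcal N_i}\psi(\eta_j-\eta_i)=s\,b_i\qquad\text{for all } i.\tag{1}$$

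*For $\psi=\tanh$, it can be chosen to depend smoothly on $s$.*

**Proof.** Put $\Psi(y)=\int_0^y\psi$. Equation (1) describes the critical points of

$$\sum_{\{i,j\}\in\mathcal E}\Psi(\eta_i-\eta_j)+s\sum_i b_i\eta_i .$$

This function is invariant under a common shift of the $\eta_i$. On the hyperplane $\sum_i\eta_i=0$ it is strictly convex. It is also coercive there, because $\Psi(y)/|y|\to\sup\psi$ as $|y|\to\infty$ and

$$\Big|\sum_i b_i\eta_i\Big|\le B(\max\eta-\min\eta)\le B\sum_{\{i,j\}\in\mathcal E}|\eta_i-\eta_j|.$$

Take its minimizer. For $\tanh$, the Hessian is positive definite on the hyperplane, so the implicit function theorem gives smoothness. ∎

### 2.3. Convex Optimization

Let $g\in C^2(\mathbb R)$ be convex, with $I=\{y:g(y)<0\}$ nonempty. On the open interval $I$, define the barrier $\phi=-\ln(-g)$.

**Lemma 2.2.** *We have $\phi''\ge(\phi')^2$. As $y\uparrow\sup I$, the derivative $\phi'(y)$ has a limit in $[0,\infty]$. This limit is $\infty$ if $\sup I$ is finite.*

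**Proof.** We have $\phi''=(\phi')^2-g''/g\ge(\phi')^2$, so $\phi'$ is nondecreasing. At a finite right endpoint $\phi\to\infty$, which forces $\phi'\to\infty$. If $\sup I=\infty$, the concave function $-g$ grows at most linearly. Then $\phi$ decreases at most logarithmically, so $\lim\phi'$ cannot be negative. ∎

### 2.4. Comparison of Dynamical Systems

**Lemma 2.3.** *Let $\dot x_i=G_i(x,t)$ in $I^N$, where $G_i$ is nondecreasing in $x_j$ for $j\ne i$. Let $X(t)\in I^N$ be a $C^1$ curve with $\dot X_i>G_i(X,t)$ for all $i$. If $x<X$ initially, then $x<X$ as long as both are defined.*

**Proof.** At a first contact, $x\le X$ and $x_i=X_i$ for some $i$. Then $\dot x_i\le G_i(X,t)<\dot X_i$, which is impossible for a contact from below. ∎

## 3. Optimal Consensus for Single-integrator Dynamics

Consider $N$ agents with scalar positions $x_i$, who seek the solution $x^*$ of

$$\min_y\ \sum_{i=1}^N f_i(y)\quad\text{subject to}\quad g(y)\le0.\tag{2}$$

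We keep the hypotheses of the two printed theorems, including the strictly feasible start that their control laws require.

*Assumption 1.* The functions $f_i$ and $g$ are convex and $C^2$. All the $f_i''$ are the same positive function, and $\sum_i f_i$ is radially unbounded.

*Assumption 2.* The initial positions lie in $I$.

*Assumption 3.* The graph $\mathcal G$ is undirected and connected.

Put $f=\frac1N\sum_i f_i$. Then $f_i'=f'+b_i$ for constants $b_i$ with zero sum, and we set $B=\frac12\sum_i|b_i|$. The optimum $x^*$ is unique and lies in the closure of $I$. On $I$, the derivative $f'$ is positive to the right of $x^*$ and negative to its left.

Fix $\alpha>1$ and define

$$\varepsilon=\frac{\alpha}{t+1},\qquad \sigma=\varepsilon+\dot\varepsilon=\frac{\alpha t}{(t+1)^2},\qquad L_i=f_i+\varepsilon\phi,\qquad H=f''+\varepsilon\phi''.$$

The Newton term of agent $i$ is

$$k_i(y,t)=\frac{\partial_yL_i+\partial_t\partial_yL_i}{\partial_y^2L_i}=k+\frac{b_i}{H},\qquad\text{where } k=\frac{f'+\sigma\phi'}{H}.\tag{3}$$

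As $t\to\infty$, we have $H\to f''$ and $k\to f'/f''$ uniformly on compact subsets of $I$. The first control law of Adibzadeh et al. gives

$$\dot x_i=-k_i(x_i,t)+r_i(x),\qquad r_i(x)=\beta_1\sum_{j\in\mathcal N_i}\tanh\big(\beta_2(x_j-x_i)\big),\tag{4}$$

with gains $\beta_1,\beta_2>0$.

Their Theorem 3.4 asserts convergence to the solution of $\min\sum_iL_i(x_i,t)$. This can be read with the consensus constraint, as they intend, or without it, as the problem is displayed. The next lemma refutes both readings whenever $B>0$ and the proposed limit is strictly feasible. Example 5.1 is an explicit instance.

**Lemma 3.1.** *Let $B>0$ and $y\in I^N$. Suppose that either $y_1=\dots=y_N$, or $f_i'(y_i)=0$ for all $i$. Then no solution of (4) converges to $y$.*

**Proof.** If $x\to y$, then $\dot x$ converges, necessarily to zero. Hence $f_i'(y_i)=f''(y_i)r_i(y)$. Moreover, $r(y)=0$ exactly when all the $y_i$ are equal: a rightmost agent has $r_i=0$ only if its neighbors share its position. Each alternative therefore implies the other. Together they make all the $b_i$ equal, so $B=0$. ∎

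We therefore allow an error in optimality, as Adibzadeh et al. do for consensus.

**Definition 3.2.** A solution is *$\delta$-optimal* if it exists for all $t\ge0$, its positions stay in $I$, and $|x_i(t)-x^*|\le\delta$ for all $i$ and all sufficiently large $t$.

**Theorem 3.3.** *Let Assumptions 1–3 hold, and fix $x(0)$. There is $\bar\beta$ such that, for every $\beta_1>\bar\beta$ and every $\delta>0$, all solutions of (4) are $\delta$-optimal once $\beta_2$ is sufficiently large. If $f''\ge h>0$ on $\mathbb R$, one may take $\bar\beta=B/h$.*

**Proof.** We bound the positions from above. The lower bound follows by reflecting the real line, and $\bar\beta$ is the larger of the thresholds obtained. If $x^*=\sup I$, the upper bound is automatic, so suppose $x^*<\sup I$.

*The fence.* By Lemma 2.2, there is $d\in I$, larger than $x^*$ and every $x_i(0)$, such that $f'(d)+s\phi'(d)>0$ for all $s\in[0,\alpha]$. Thus $\inf_tk(d,t)>0$. Let $h>0$ be a lower bound for $f''$ on $[x^*,d]$, and let $\beta_1>B/h$.

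Choose $c\in(x^*,d)$ with $c<x^*+\delta$. There are $m,T>0$ such that $k\ge3m$ on $\{d\}\times[0,\infty)$ and on $[c,d]\times[T,\infty)$. Let $\xi(t)$ stay at $d$ until time $T$, descend smoothly to $c$ at speed at most $m$, and then stay at $c$. This gives $\dot\xi+k(\xi,t)\ge2m$.

The function $1/H(\xi(t),t)$ is continuous, takes values in $[0,1/h]$, and has a limit at infinity. Hence there is a smooth, eventually constant $\theta(t)\in[0,1/h]$ with $B|\theta-1/H(\xi,t)|\le m$. Using Lemma 2.1 with $\psi=\tanh$, set

$$X_i(t)=\xi(t)+\beta_2^{-1}\,\eta_i\big(\theta(t)/\beta_1\big).$$

Then $r_i(X)=\theta b_i$. Since $|b_i|\le B$, we obtain, uniformly in $t$ as $\beta_2\to\infty$,

$$\dot X_i+k_i(X_i,t)-r_i(X)=\dot\xi+k(\xi,t)+b_i\Big(\frac1{H(\xi,t)}-\theta\Big)+o(1)\ge m+o(1).\tag{5}$$

For large $\beta_2$, Lemma 2.3 gives $x<X$, and eventually $X_i<x^*+\delta$.

*Global existence.* Suppose a solution ends at a finite time $\tau$. Its positions are bounded, by the above and its reflection. If $\sup I$ is finite, choose $y\in I$ so close to it that $y>\max_i x_i(\tau/2)$ and $k_i(y,t)>0$ on $[\tau/2,\tau]$ for all $i$. This is possible by Lemma 2.2. Lemma 2.3 with $X_i\equiv y$ keeps the agents below $y$. The same argument applies at the left endpoint. The solution thus stays in a compact subset of $I^N$, a contradiction. ∎

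*Remark 1.* Write $z_i=\partial_yL_i(x_i,t)$, $H_i=H(x_i,t)$ and $S=\sum_i z_i$. Along (4),

$$\dot z_i=-z_i+H_ir_i .$$

If one also assumes that all the $H_i$ agree along the trajectory, then $S(t)=S(0)e^{-t}$ follows at once. The printed proof uses this equality, which does not follow from its hypotheses. Without it, even the conclusion $S\to0$ fails (Example 5.2).

## 4. Optimal Consensus for Double-integrator Agents

Now let $\dot x_i=v_i$, and keep the notation $z_i,H_i$ of Remark 1. The second control law of Adibzadeh et al. gives

$$\dot v_i=-\frac{d}{dt}k_i(x_i,t)-H_iz_i+r_i(x)-\gamma_2\operatorname{sig}(v_i)^p,\qquad r_i(x)=\gamma_1\sum_{j\in\mathcal N_i}\operatorname{sig}(x_j-x_i)^q,\tag{6}$$

where $0<q<1$, $p=2q/(q+1)$ and $\gamma_1,\gamma_2>0$. This law contains third derivatives, so we take $f_i,g\in C^3$. Expanding the total derivative yields

$$\dot v_i=F_i(x,t)-(\partial_yk_i)\,v_i-\gamma_2\operatorname{sig}(v_i)^p,\qquad F_i=r_i-H_iz_i-\partial_tk_i.\tag{7}$$

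The force $F_i$ is nondecreasing in $x_j$ for $j\neq i$. On compact subsets of $I^N$, both $F_i$ and $\partial_yk_i$ are bounded uniformly in time, and $F_i$ converges uniformly to

$$F_i^\infty(x)=r_i(x)-f''(x_i)f_i'(x_i).$$

Theorem 4.3 of Adibzadeh et al. asserts exact convergence for (6). It meets the same obstruction as before.

**Lemma 4.1.** *Lemma 3.1 also holds for the positions in (6).*

**Proof.** Suppose $x\to y\in I^N$ and $F_i^\infty(y)\ne0$. By (7), there is $\nu>0$ such that, at late times, $\dot v_i$ has a fixed sign and is bounded away from zero whenever $|v_i|\le\nu$. Hence $|v_i|>\nu$ eventually, contradicting the convergence of $x_i$. Therefore $r_i(y)=f''(y_i)f_i'(y_i)$ for all $i$, and the proof ends as before. ∎

**Theorem 4.2.** *Let Assumptions 1–3 hold, and fix $x(0)$, $v(0)$ and $\delta>0$. For every sufficiently large $\gamma_1$, all solutions of (6) are $\delta$-optimal once $\gamma_2$ is sufficiently large in terms of $\gamma_1$. If $x^*\in I$, then also $|v_i(t)|\le\delta$ eventually.*

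**Proof.** *Step 1: the fence.* Again we describe the upper fence, which is needed only if $x^*<\sup I$. The lower fence is its mirror image, and all constants are chosen to serve both.

Choose $c<d$ in $I$ with $x^*<c<x^*+\delta$ and $d>\max_ix_i(0)$. Take $\eta=\eta(1)$ from Lemma 2.1 with $\psi=\operatorname{sig}(\cdot)^q$, and put

$$P_i(\xi)=\xi+\big(f''(\xi)/\gamma_1\big)^{1/q}\eta_i,\qquad \xi\in[c,d].$$

Then $r_i(P(\xi))=f''(\xi)b_i$. Consequently, uniformly on $[c,d]$,

$$F_i^\infty(P(\xi))\longrightarrow-f''(\xi)f'(\xi)<0\qquad\text{as }\gamma_1\to\infty.$$

Fix any $\gamma_1$ so large that $P(\xi)\in I^N$ and $F_i^\infty(P(\xi))<0$ on $[c,d]$, with $P_i(d)>x_i(0)$ and $P_i(c)<x^*+\delta$. By compactness and the monotonicity of $F_i$, there are $m,\rho,T>0$ such that, for all $\xi\in[c,d]$ and $x\in I^N$,

$$F_i(x,t)\le-m\quad\text{if}\quad t\ge T,\quad x\le P(\xi),\quad x_i\ge P_i(\xi)-\rho.\tag{8}$$

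Shrink $\rho$ so that $x_i(0)+2\rho<P_i(d)$, and so that the $\rho$-neighborhoods of all $x_i(0)$ and $P_i(\xi)$ lie in a compact interval $J\subset I$. Let $A$ bound $|F_i|$ and $|\partial_yk_i|$ for positions in $J$. Let $W$ be a bounded open interval containing $J$ and $x^*$. None of these choices depends on $\gamma_2$. We work on the maximal interval $[0,\tau)$ on which the solution exists with positions in $I\cap W$.

*Step 2: speeds are $O(\sqrt{\gamma_2})$.* Lemma 2.2 gives $H\ge2\sqrt{\varepsilon f''}\,|\phi'|$. Since $0\le\sigma\le\varepsilon\le\alpha$, there is a constant $K$ with

$$|k_i|\le\frac{|f_i'|}{f''}+\frac12\sqrt{\frac{\alpha}{f''}}\le K\qquad\text{on } I\cap W.$$

Put $w_i=v_i+k_i$. By (3) and (6),

$$\dot z_i=H_iw_i-z_i,\qquad \dot w_i=-H_iz_i+r_i-\gamma_2\operatorname{sig}(v_i)^p.$$

Take $\gamma_2\ge1$ larger than every $\sup_{W^N}|r_i|$. Then, with $C$ independent of $\gamma_2$,

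$$\frac12\frac d{dt}(z_i^2+w_i^2)=-z_i^2+w_i\big(r_i-\gamma_2\operatorname{sig}(v_i)^p\big)\le-z_i^2+\gamma_2(C-|w_i|).$$

Indeed, if $|w_i|\ge K+2^{1/p}$, then $v_i$ has the sign of $w_i$ and $|v_i|^p\ge2$. Otherwise both $w_i$ and $v_i$ are bounded. The right side is negative when $z_i^2+w_i^2>C\gamma_2+C^2$. Hence, with $C_1\ge1$ independent of $\gamma_2$,

$$|z_i|,\ |v_i|\le V:=C_1\sqrt{\gamma_2}.\tag{9}$$

*Step 3: the agents barely move before time $T$.* While all positions lie in $J$, equation (7) gives, almost everywhere,

$$\frac d{dt}|v_i|\le2AV-\gamma_2|v_i|^p.\tag{10}$$

As long as this holds and $t\le T$,

$$|x_i(t)-x_i(0)|\le V^{1-p}\int_0^t|v_i|^p\le\frac{(1+2AT)V^{2-p}}{\gamma_2}=O(\gamma_2^{-p/2}).$$

For large $\gamma_2$ this is less than $\rho$. The positions therefore remain in $J$ up to time $T$. Thus $\tau>T$ and $x_i(T)<P_i(d)-\rho$.

*Step 4: comparison after time $T$.* Put $\lambda=2V/\rho$. Since $V^{2-p}=o(\gamma_2)$, we may take $\gamma_2$ large, and then $\mu\in(0,1)$ small, so that

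$$(\lambda+A)V^{1-p}\le\gamma_2,\qquad(2\lambda+A)\mu+\gamma_2\mu^p<m.\tag{11}$$

Let $\xi(t)$ descend smoothly from $\xi(T)=d$ to $c$ and then stay there. Make the descent so slow that $X=P(\xi)$ satisfies $|\dot X_i|\le\mu$. Define

$$e_i=v_i+\mu+\lambda(x_i-X_i).$$

Step 3 gives $e_i(T)<0$ and $x(T)<X(T)$. While all $e_j\le0$, we have $\frac d{dt}(x_j-X_j)\le-\lambda(x_j-X_j)$, so $x<X$.

Suppose there is a first time at which some $e_i=0$. At that time $v_i+\mu=\lambda(X_i-x_i)\in(0,2V]$. Hence $v_i>-\mu$ and $x_i\ge X_i-\rho$. By (7) and (8),

$$\dot e_i\le-m+\lambda\mu+(\lambda+A)|v_i|-\gamma_2\operatorname{sig}(v_i)^p.$$

If $0\le v_i\le V$, the first inequality in (11) bounds this by $-m+\lambda\mu<0$. If $-\mu<v_i<0$, the second inequality makes it negative. But $\dot e_i\ge0$ at a first contact, a contradiction. So $x<X$ on $[T,\tau)$.

*Step 5: conclusion.* The positions stay in the convex hull of $J$ and $x^*$, a compact subset of $W$. Also $\varepsilon\phi'(x_i)=z_i-f_i'(x_i)$ is bounded, by (9). By Lemma 2.2 and its reflection, no agent approaches an endpoint of $I$ in finite time. Thus $\tau=\infty$, and the fences give $\delta$-optimality.

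If $x^*\in I$, both fences are present and the positions always lie in $J$. Then (10) gives $\limsup_{t\to\infty}|v_i|^p\le2AV/\gamma_2$, which is less than $\delta^p$ for large $\gamma_2$. ∎

The exact conclusion of the printed theorems can be recovered by giving up constant gains.

**Corollary 4.3.** *Under Assumptions 1–3, for either (4) or (6), one can choose initial gains and raise them at times $t_n\to\infty$ along the trajectory, so that the agents remain strictly feasible and $x_i(t)\to x^*$ for all $i$.*

**Proof.** Both proofs work from any initial time. Take $\delta_n\downarrow0$, with $x^*\pm2\delta_1\in I$ on each side where a fence is needed. Run the system with gains that achieve accuracy $\delta_n$ until a late time $t_n\ge n$ at which all $|x_i-x^*|\le\delta_n$.

Then restart the construction for accuracy $\delta_{n+1}$, using $d=x^*+2\delta_n$ and its mirror image. This choice is allowed in Theorem 4.2. The proof of Theorem 3.3 also needs $\inf_{t\ge t_n}k(d,t)>0$, which holds if $t_n$ is late enough. Take the new gains larger than the old ones, and so large that the fences lie within $\delta_n$ of their centers $\xi$. Then $|x_i-x^*|\le3\delta_n$ on $[t_n,t_{n+1}]$. ∎

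## 5. Examples

Each example has two agents joined by an edge and satisfies Assumptions 1–3. The gains are arbitrary positive constants.

**Example 5.1 (both printed theorems fail).** Let $f_1=(y-1)^2$, $f_2=(y+1)^2$ and $g=y^2-4$. With the consensus constraint, the minimizer of $\sum_iL_i(x_i,t)$ is $(0,0)$. Without it, the minimizer tends to $(1,-1)$. By Lemmas 3.1 and 4.1, no solution of (4) or (6) converges to either point.

The threshold $B/h=1$ in Theorem 3.3 is sharp here. If $\beta_1<1-\delta$, a $\delta$-optimal solution would satisfy $\dot x_1\ge1-\delta-\beta_1+o(1)$, which is impossible.

**Example 5.2 (the gradient sum need not vanish under (4)).** The printed proofs aim at $S\to0$, so one might take that as the intended theorem. Let $g=y$ and $f_i=\frac12(y-a_i)^2$ with $a=(1,3)$. Put $\zeta_i=z_i+a_i=x_i-\varepsilon/x_i$, and start from $\zeta_1=\zeta_2=2$.

We have $\dot\zeta_i=a_i-\zeta_i+H_ir_i$. The agent with the larger $\zeta_i$ has $r_i\le0$, and the other has $r_i\ge0$. So both $\zeta_i$ remain in $[1,3]$. It follows that $x_i=-\varepsilon/\zeta_i+O(\varepsilon^2)$ and $H_i=\zeta_i^2/\varepsilon+O(1)$. With $D=\zeta_2-\zeta_1$ and $\kappa=\beta_1\beta_2$, we obtain

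$$\dot D=2-D-\kappa\Big(\frac{\zeta_1}{\zeta_2}+\frac{\zeta_2}{\zeta_1}\Big)D+o(1),\qquad \dot S=-S-\kappa\,\frac{\zeta_1+\zeta_2}{\zeta_1\zeta_2}\,D^2+o(1).$$

Hence $\liminf D>0$ and $\limsup S<0$.

**Example 5.3 (nor under (6)).** Let $f_{1,2}=\frac12y^2+e^y\pm y$ and $g\equiv-1$. A minimizer of the coercive function

$$\frac12\sum_if_i'(x_i)^2+\frac{\gamma_1}{q+1}|x_1-x_2|^{q+1}$$

satisfies $f''(x_i)f_i'(x_i)=r_i$. With $v=0$, it is therefore a constant solution of (6). Lemma 4.1 gives $x_1\ne x_2$. Since $f''$ is strictly increasing, $S=r_1\big(1/f''(x_1)-1/f''(x_2)\big)\ne0$ for all time.

**Example 5.4 (the gains must depend on the initial state).** Let $f_{1,2}=\sqrt{1+y^2}\mp2y$ and $g\equiv-1$. Under (4), $\dot x_1\ge(1+x_1^2)^{3/2}-\beta_1$. If $x_1(0)$ is large, the solution blows up in finite time. Thus no single choice of gains in Theorem 3.3 serves all initial states.

## 6. Conclusion

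The two main theorems of Adibzadeh et al. (2017) are false as printed. For the same control laws, a comparison argument proves global existence, strict feasibility and convergence to any prescribed accuracy, including when the optimum lies on the constraint boundary. With constant gains, the error cannot in general be removed.

The corrected results have limits. The gains depend on the problem data and the initial state, and Corollary 4.3 is an existence statement, not a distributed tuning rule. Theorem 4.2 chooses $\gamma_2$ after $\gamma_1$, and it asserts small velocities only for a strictly feasible optimum. Like the printed theorems, our results concern scalar agents with a common constraint. We make no claim about the separate estimator-based laws of Adibzadeh et al. for distinct constraints.
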